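\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Tight Limits on the Tomography of Approximate Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This note determines how much accuracy must be lost in efficiently reconstructing a pure state that is only close to a matrix product state (MPS). Suppose that the best MPS of bond dimension $\chi$ has infidelity $\delta$, and that the reconstruction may use bond dimension $D$. A recent truncation rule achieves infidelity $\delta(D+1)/(D+1-\chi)$. We show that its constant is optimal. For every fixed rational ratio $D/\chi>1$, with $\chi$ and the chain length growing, any constant factor below $D/(D-\chi)$ is NP-hard to achieve, even for explicitly given states of qubits. No efficient tomography protocol achieves one unless $\mathrm{NP}\subseteq\mathrm{BQP}$. For protocols that sweep the chain once, even randomized ones, the same limit holds asymptotically with no complexity assumption, provided that $\chi=\Omega(D)$ and $D-\chi\gg D^{2/3}$. For deterministic sweeps and $\delta\to0$, the optimal factor is exactly $D/(D-\chi+1)$ for all $D\ge\chi$, which is the competitive ratio of paging.
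\end{abstract}

\maketitle

A state of a chain of $n$ qubits is a matrix product state (MPS) of bond dimension $\chi$ if its Schmidt rank is at most $\chi$ across every cut of the chain. Landon-Cardinal, Liu and Poulin showed that such a state can be learned in polynomial time by a single pass that disentangles one site after another \cite{LLP10,Cra10}. Their method avoids the variational problems that make other approaches intractable. When the state is not exactly an MPS, they truncate it at each step and use the discarded weight to certify the result.

The natural benchmark for this truncation is the best infidelity available,
\begin{equation}
\delta_\chi(\psi)=1-\max_{\phi}|\langle\phi|\psi\rangle|^2,
\end{equation}
where $\ket\phi$ ranges over normalized MPS of bond dimension $\chi$. We say that a method has \emph{factor} $R$ if it returns an MPS of bond dimension $D\geq\chi$ with infidelity at most $R\,\delta_\chi(\psi)$. A tomography protocol is allowed a further statistical error $\epsilon$. It is \emph{efficient} if it succeeds with probability $2/3$ in time $\poly(n,D,1/\epsilon)$.

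Plain truncation has $R\le n-1$ \cite{Ose11}, and the optimal bound of this kind is among the open questions collected in \cite{Ams26}. Bakshi \emph{et al.} reach the best fidelity up to an additive error, with a bond dimension that grows polynomially in $n$ \cite{Bak25}. Recently Cedillo Vayson de Pradenne and Cotler \cite{CC26} removed the dependence on $n$. By shrinking the retained Schmidt weights, as in the Frequent Directions algorithm \cite{Lib13}, they compress any given vector with factor
\begin{equation}\label{eq:cc}
R=\frac{D+1}{D+1-\chi}.
\end{equation}
They also obtain $R=1$ at $D=\chi$ up to an additive error $\epsilon$, but in time exponential in $\chi$ and $1/\epsilon$. This leaves open whether an efficient method can improve on (\ref{eq:cc}).

Here we show that it cannot, whenever $D/\chi>1$ is a fixed rational and $n$ and $\chi$ grow. Every constant factor below $D/(D-\chi)$ is NP-hard (Theorem~\ref{thm:np}), so it is out of reach of efficient tomography unless $\mathrm{NP}\subseteq\mathrm{BQP}$. We then consider single-pass protocols like that of \cite{LLP10}, with unlimited copies and computation. They obey the same limit asymptotically and unconditionally, when $\chi=\Omega(D)$ and $D-\chi\gg D^{2/3}$ (Theorem~\ref{thm:rand}). For deterministic single passes at small infidelity, we find the exact factor for every $D\geq\chi$ (Theorem~\ref{thm:det}).

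This contrasts with the hardness results for best product approximations \cite{HL13,Bak25}, which concern exact or inverse-polynomial accuracy and give the algorithm no extra bond dimension. Ours holds at constant accuracy, allows any fixed overhead in bond dimension, and matches an algorithm. Its one external ingredient is a theorem of Guruswami and Lee on hypergraph coloring \cite{GL18}. As a limitation, our bounds for efficient protocols and for randomized passes are not known to be tight when $D$ is very close to $\chi$.

\paragraph{States that resist truncation}
All three lower bounds use one construction. The idea is that an MPS of bond dimension $D$ cannot carry $D+1$ classical alternatives past a point where they have been recorded. If the same alternatives are recorded again and again, it must abandon one of them. This turns truncation into a covering problem.

We generate states sequentially, as in \cite{Sch05}. The bond space $B_i$ at cut $i$ has an orthonormal basis of \emph{labels}. Site $i$ is emitted by an isometry $V_i:B_{i-1}\to\mathbb C^2\otimes B_i$ of one of three kinds:
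\begin{align*}
\text{read:}\quad &\ket a\mapsto\ket1\ket a,\\
\text{split:}\quad &\ket a\mapsto\sqrt{1-p}\,\ket0\ket a+\sqrt p\,\ket1\ket{a'},\\
\text{merge:}\quad &\ket{a'}\mapsto\ket1\ket a.
\end{align*}
In each case every other label $b$ is mapped to $\ket0\ket b$. A split creates the label $a'$, and a merge retires it. We also allow idle sites, which map every $\ket b$ to $\ket 0\ket b$. There is a single label at the start and at the end. Put $\ket{\psi_i}=V_i\cdots V_1\ket0$ and $\ket\psi=\ket{\psi_n}$. The reduced state of $\ket\psi$ on sites $1,\ldots,i$ depends only on $V_1,\ldots,V_i$.

The moves define a Markov chain on labels that emits one bit per step. The emitted string $z$ determines the trajectory, so $\ket\psi=\sum_z\sqrt{\Pr(z)}\ket z$. Suppose that the trajectories in an event $G$ occupy at most $\chi$ labels at each cut. Projecting every bond onto those labels gives an MPS of bond dimension $\chi$. It is the restriction of the sum to a set of strings containing $G$, and therefore
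\begin{equation}\label{eq:good}
\delta_\chi(\psi)\le 1-\Pr(G).
\end{equation}

To bound fidelities from above, describe an MPS $\ket\phi$ of bond dimension $D$ by subspaces
\begin{equation}\label{eq:nested}
S_0=\mathbb C,\quad S_i\subseteq S_{i-1}\otimes\mathbb C^2,\quad \dim S_i\le D,
\end{equation}
with $S_n$ spanned by $\ket\phi$. The supports of the reduced states of $\ket\phi$ on sites $1,\ldots,i$ are one such choice. Let $\Pi_i$ project onto $S_i$, and define an operator and a channel on the bond spaces by
\[
\tau_i=\Tr_{1,\ldots,i}\bigl(\Pi_i\ket{\psi_i}\bra{\psi_i}\bigr),\quad
\Phi_i(X)=\Tr_i\bigl(V_iXV_i^\dagger\bigr).
\]
Since $\Pi_i$ has rank at most $D$ and $\Pi_i\le\Pi_{i-1}\otimes I$, we have
\begin{equation}\label{eq:flow}
\rank\tau_i\le D,\qquad 0\le\tau_i\le\Phi_i(\tau_{i-1}).
\end{equation}
Also $\tau_0=1$ and $\tau_n=|\langle\phi|\psi\rangle|^2$. We call $\bra a\tau_i\ket a$ the \emph{weight} of label $a$. The channel $\Phi_i$ acts on diagonal entries exactly as the Markov chain does. Hence the weight of a label never exceeds its probability, and the total weight $\Tr\tau_i$ never increases.

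Now suppose that the current labels are $0,1,\ldots,m$. We call these \emph{tracks}. Fix $\gamma\in(0,1)$. For a nonempty set $E$ of tracks, the \emph{test} of $E$ consists of $T=\lceil(D+1)\ln(1/\gamma)\rceil$ repetitions of the following round:
\begin{enumerate}
\item Split each track in $E$ into $s=\lceil(D+1)/|E|\rceil$ equally likely labels.
\item Read every label.
\item Merge the labels of each track back together.
\end{enumerate}
Because $s|E|\le D+|E|$, a round has at most $D+m+1$ labels and takes $O(D+m)$ sites.

\begin{lemma}\label{lem:test}
For any subspaces satisfying (\ref{eq:nested}), the test of $E$ increases the weight of no track. It reduces the weight of some track in $E$ to at most $\gamma$ times its previous value.
\end{lemma}

\emph{Proof.} Let $p_j$ and $p'_j$ be the weights of track $j$ before and after a round. The Markov chain returns each track to itself, so $p_j'\le p_j$. We may assume that $p_j>0$ for all $j\in E$, since otherwise the claim is immediate.

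Let $\tau$ be the operator $\tau_i$ at the end of step 2. Reading every label removes all off-diagonal entries. So (\ref{eq:flow}) gives $\tau\le\Lambda$, where $\Lambda$ is diagonal and has entry $p_j/s$ on each label of a track $j\in E$. With inverses taken on the support, $\Lambda^{-1/2}\tau\Lambda^{-1/2}$ lies between $0$ and $I$ and has rank at most $D$. Its trace is thus at most $D$. Now $p'_j$ is at most the sum of $\bra a\tau\ket a$ over the labels of track $j$, so
\[
\frac1{|E|}\sum_{j\in E}\frac{p_j'}{p_j}\le\frac{D}{s|E|}\le\frac D{D+1}.
\]
By the inequality of arithmetic and geometric means, each round multiplies the geometric mean of the weights in $E$ by at most $D/(D+1)$. After $T$ rounds it has been multiplied by at most $\gamma$. \qed

Take a probability distribution $w$ on $\{1,\ldots,m\}$, a number $\theta\in(0,1]$, and a list of nonempty subsets of $\{1,\ldots,m\}$. The \emph{covering state} of these data is generated as follows. We first split label $0$ so that each track $j\geq1$ has probability $\theta w_j$. We then test each set in the list, and finally merge all tracks. This state has bond dimension at most $D+m+1$. From now on we write
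\begin{equation}
\mu=1-\chi/D .
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\ket\psi$ be a covering state with $m+1\le\chi$.

(a) If $Z\subseteq\{1,\ldots,m\}$ satisfies
\begin{equation}\label{eq:dense}
\frac{|E\cap Z|}{|E|}\ge\mu+\frac{m+1}{D}
\end{equation}
for every tested set $E$, then $\delta_\chi(\psi)\le\theta w(Z)$.

(b) For any subspaces satisfying (\ref{eq:nested}), let $A$ be the set of tracks $j\ge1$ whose weight before the final merges is at most $\gamma\theta w_j$. Then $A$ meets every tested set, and
\[
1-|\langle\phi|\psi\rangle|^2\ge(1-\gamma)\,\theta w(A).
\]
\end{lemma}

\emph{Proof.} For (a), let $G$ be the event that the trajectory avoids the tracks in $Z$. Outside the tests, $G$ occupies at most $m+1\le\chi$ labels. In the test of $E$, put $f=|E\cap Z|/|E|$. The number of labels occupied is at most
\begin{align*}
&(1-f)(D+|E|)+m+1-|E|\\
&\qquad\le(1-f)D+m+1\le\chi.
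\end{align*}
Now apply (\ref{eq:good}).

For (b), track $j$ starts with weight at most $\theta w_j$, so $A$ meets every tested set by Lemma~\ref{lem:test}. The fidelity $\tau_n$ is at most the total weight before the final merges. That is at most $1-(1-\gamma)\theta w(A)$. \qed

\paragraph{Efficient protocols}
Lemma~\ref{lem:cover} compares two covering problems. Bond dimension $\chi$ can afford to drop a fraction of about $\mu$ of each tested set. Bond dimension $D$ is forced to drop at least one element of each. The second requirement looks far weaker, but it can be just as hard to meet cheaply. We use the following result.

\emph{Theorem of Guruswami and Lee} \cite{GL18}. For all integers $h,k\geq2$ and all $\epsilon_0>0$, it is NP-hard to distinguish the following cases for an $hk$-uniform hypergraph. In the YES case, the vertices have a $k$-coloring in which every edge contains each color at least $h-1$ times. In the NO case, every vertex set of measure at least $\epsilon_0$ contains an edge.

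The measure is a probability distribution on the vertices, and we do not need it to be uniform.

\begin{theorem}\label{thm:np}
Fix rationals $\mu,\eta\in(0,1)$ and $\theta\in(0,1]$. Given integers $D$ and $\chi=(1-\mu)D$, and the tensors of an $n$-qubit MPS $\ket\psi$ of bond dimension at most $(1+\eta)D$, it is NP-hard to distinguish
\[
\delta_\chi(\psi)\le(1+\eta)\mu\theta\quad\text{from}\quad\delta_D(\psi)\ge(1-\eta)\theta .
\]
In the hard instances $D\le n$, and the tensor entries are square roots of rationals.
\end{theorem}

\emph{Proof.} Choose integers $a\le k$, with $k\geq 2$, such that $\mu<a/k\le(1+\eta)\mu$. Then choose $h\geq2$ so that
\[
g=\frac ak\Bigl(1-\frac1h\Bigr)-\mu>0 .
\]
Put $\epsilon_0=\gamma=\eta/2$. Given a hypergraph with $m$ vertices and measure $w$, take $D=O(m)$ such that $\chi=(1-\mu)D$ is an integer and
\[
(m+1)/D\le\min\{g,\eta,1-\mu\}.
\]
Let $\ket\psi$ be the covering state that tests every edge. It is constructed in polynomial time and has bond dimension at most $D+m+1\le(1+\eta)D$.

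In the YES case, let $Z$ be the union of the $a$ color classes of least measure. Then $w(Z)\le a/k$. Every edge has a fraction at least $a(h-1)/(hk)=\mu+g$ of its vertices in $Z$. Lemma~\ref{lem:cover}(a) gives $\delta_\chi(\psi)\le(1+\eta)\mu\theta$.

In the NO case, take any MPS of bond dimension $D$ and the set $A$ of Lemma~\ref{lem:cover}(b). The complement of $A$ contains no edge, so $w(A)>1-\epsilon_0$. The infidelity is at least $(1-\eta/2)^2\theta\geq(1-\eta)\theta$. \qed

The overlap of two given MPS can be evaluated classically in polynomial time. A method with constant factor $R<1/\mu=D/(D-\chi)$ would therefore separate the two cases once $\eta$ and $\epsilon$ are small enough. If the method is a deterministic polynomial-time algorithm for compressing MPS (tensor trains), this gives $\mathrm{P}=\mathrm{NP}$. The isometries $V_i$ also prepare $\ket\psi$ efficiently, to any desired precision. So an efficient tomography protocol with this factor would give $\mathrm{NP}\subseteq\mathrm{BQP}$, whatever measurements it makes. Since $\theta$ is arbitrary, this remains true for states that are promised to lie within any fixed positive infidelity of an MPS.

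Two special cases are worth stating. First, take $\theta=1$. Even when some MPS of bond dimension $\chi$ has fidelity at least $\chi/D-\eta$, it is NP-hard to find one of bond dimension $D$ with fidelity above $\eta$. On the other hand, (\ref{eq:cc}) loses at most
\[
\min\Bigl\{1-\delta_\chi,\ \frac{\chi\,\delta_\chi}{D+1-\chi}\Bigr\}\le\frac\chi{D+1}
\]
in fidelity. So for a fixed additive loss $\alpha$, the threshold for polynomial time is exactly $D/\chi=1/\alpha$.

Second, let $\mu$ be small and note that $\delta_\chi\ge\delta_D$. For every constant $R$, it is then NP-hard to distinguish $\delta_\chi\le\delta$ from $\delta_\chi\geq R\delta$, for a suitable constant $\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no efficient protocol can certify the distance to the set of MPS within a constant factor independent of $\chi$.

\paragraph{Randomized sweeps}
We now drop all computational assumptions and restrict the order in which the chain is examined. A \emph{sweep of width $D$} chooses subspaces as in (\ref{eq:nested}) and outputs the state spanning $S_n$. The subspace $S_i$ may depend arbitrarily on $n$, on the exact reduced state of sites $1,\ldots,i$, and on a private random seed.

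This covers any protocol that commits to $S_i$ before touching site $i+1$, because measurement outcomes can be simulated from the reduced state and the seed. The protocol of \cite{LLP10} with $k$-qubit unitaries is a sweep of width $2^{k-1}$. Its first $i$ unitaries and postselections fix $S_{i+k-1}$.

\begin{theorem}\label{thm:rand}
There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, $0<\theta\le1$, and
\begin{equation}\label{eq:range}
\eta D\le\chi\le D-C\eta^{-3}D^{2/3}.
\end{equation}
There is a distribution over states of $n\le 2^{O(\eta^{-8}\mu^{-2})}D^2$ qubits, all with $\delta_\chi\le(1+\eta)\mu\theta$, on which every sweep of width $D$ has infidelity at least $(1-\eta)\theta$ with probability at least $1-\eta$.
\end{theorem}

The difficulty is that the state must be fixed without knowing which tracks the sweep will keep. We get around this by testing \emph{every} set that is compatible with all remaining candidates for $Z$, and then revealing one more bit about $Z$. Hiding a small cover and revealing it in phases is familiar from online set cover \cite{AAA09}.

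\emph{Proof.} Put $\beta=\gamma=\eta/8$, let $w$ be uniform, and set
\begin{gather*}
m=\lceil336\beta^{-8}\mu^{-2}\rceil,\qquad L=\lceil6\beta^{-3}\mu^{-1}\rceil,\\
J=\lfloor2\beta^{-2}\rfloor,\qquad P=4JL,\qquad H=\beta^3\mu m/3 .
\end{gather*}
Then $P\le56\beta^{-5}\mu^{-1}\le H/2$ and $HL/2\ge m$. With $C=3600$, condition (\ref{eq:range}) gives $\mu^3D\geq338\beta^{-9}$. Hence $m+1\le\beta\mu D\le\chi$.

Call a set $E\subseteq\{1,\ldots,m\}$ \emph{large} if $|E|\ge\beta m$. We first show that there are sets $Z_v\subseteq\{1,\ldots,m\}$, indexed by $v\in\{0,1\}^P$, with two properties:

(i) $|Z_v|\le(1+\eta)\mu m$ for every $v$.

(ii) For each large $E$, fewer than $L$ strings $v$ satisfy $|E\cap Z_v|<(1+3\beta)\mu|E|$.

Put each track in each $Z_v$ independently with probability $(1+4\beta)\mu$. This is below $1$ because $\mu\le1-\eta$. By the Chernoff bounds, a given $v$ violates (i) with probability at most $e^{-H}$. For a given large $E$, it satisfies the inequality in (ii) with probability at most
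\[
\exp\Bigl(-\frac{\beta^2\mu|E|}{2(1+4\beta)}\Bigr)\le e^{-H}.
\]
So (i) or (ii) fails with probability at most
\[
2^Pe^{-H}+2^m(2^Pe^{-H})^L\le e^{-H/2}+(2/e)^m<1 .
\]
Fix sets with both properties.

Draw $u\in\{0,1\}^P$ uniformly. The covering state has phases $r=0,\ldots,P$. Phase $r$ tests, in a fixed order, every nonempty $E$ such that
\begin{equation}\label{eq:valid}
|E\cap Z_v|\ge(1+\beta)\mu|E|
\end{equation}
holds for all $v$ that begin with $u_1\cdots u_r$. We pad the phases with idle sites to a common length, so that $n=O(P2^mTD)$ does not depend on $u$. The set $Z_u$ satisfies (\ref{eq:dense}) for every test. By (i) and Lemma~\ref{lem:cover}(a), $\delta_\chi(\psi)\le(1+\eta)\mu\theta$.

Fix the seed of the sweep. Let $E_r$ be the set of tracks $j\geq1$ with weight above $\gamma\theta/m$ at the end of phase $r$. It depends only on $u_1,\ldots,u_r$, and $E_0\supseteq E_1\supseteq\cdots$. If $E_P$ is not large, Lemma~\ref{lem:cover}(b) gives infidelity at least $(1-\beta)^2\theta\ge(1-\eta)\theta$. It remains to bound the probability that $E_P$ is large.

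By Lemma~\ref{lem:test}, a nonempty $E_r$ cannot have been tested in phase $r$. So some $v$ beginning with $u_1\cdots u_r$ violates (\ref{eq:valid}) for $E_r$. Call the first such string the \emph{witness} $v_r$. If $E_r$ is empty, let $v_r$ be the first string with that prefix.

Suppose that $E_P$ is large, so that every $E_r$ is large. We claim that there are then few distinct witnesses. Divide the phases into epochs, starting a new epoch whenever $|E_r|$ falls below $1/(1+\beta)$ times its value at the start of the current one. The number of epochs is at most $1+\ln(1/\beta)/\ln(1+\beta)\le2\beta^{-2}$, and hence at most $J$. If $E^*$ is the last set in the epoch of phase $r$, then
\begin{align*}
|E^*\cap Z_{v_r}|&\le|E_r\cap Z_{v_r}|<(1+\beta)\mu|E_r|\\
&\le(1+\beta)^2\mu|E^*|\le(1+3\beta)\mu|E^*| .
\end{align*}
By (ii), each epoch has fewer than $L$ distinct witnesses. So there are fewer than $JL=P/4$ in all.

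But few witnesses would let us predict $u$. Start with the guess $v_0$. When $u_r$ is revealed, keep the current guess if its $r$th bit is $u_r$, and otherwise replace it by $v_r$. The guess held before step $r$ depends only on $u_1,\ldots,u_{r-1}$. The number of replacements is therefore binomial with parameters $P$ and $1/2$. A discarded guess disagrees with $u$ at a position where all later guesses agree with $u$. So the discarded guesses are distinct witnesses. By Hoeffding's inequality, there are fewer than $P/4$ of them with probability at most $e^{-P/8}\le\eta$. Averaging over the seed completes the proof. \qed

Thus in the range (\ref{eq:range}), no sweep has a factor below $\frac{1-\eta}{1+\eta}\frac D{D-\chi}$. For fixed $\eta$ and $D/\chi$, chains of length $O(D^2)$ already show this. Looking ahead by a fixed number of sites does not help, since we can add that many idle sites after each phase.

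A sweep of width $\chi$ is also a sweep of any larger width. Taking $\eta=1/2$ and $D=\chi+\Theta(\chi^{2/3})$ shows that every randomized sweep of width $\chi$ has factor $\Omega(\chi^{1/3})$, on chains of length $2^{O(\chi^{2/3})}$.

\paragraph{Accuracy of the shrinking sweep}
To see that these limits are reached, we check that the rule of \cite{CC26} is a sweep and that it tolerates statistical error. The rule and the bound (\ref{eq:cc}) are theirs. We give the argument in a form that we will refine below.

We apply contractions $K_i:\mathbb C^D\otimes\mathbb C^2\to\mathbb C^D$, each acting on a memory register and on site $i$. Let $\ket{\tilde\psi_i}=K_i\cdots K_1\ket\psi$. Let $\sigma_i$ be the unnormalized reduced state of $\ket{\tilde\psi_{i-1}}$ on the memory and site $i$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its eigenvectors by $\ket{x_j}$. With $t_i=\lambda_{D+1}$, set
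\begin{equation}\label{eq:shrink}
K_i=\sum_{j\le D,\ \lambda_j>0}\sqrt{1-t_i/\lambda_j}\;\ket j\bra{x_j}.
\end{equation}
The ranges $S_i$ of $(K_i\cdots K_1)^\dagger$ satisfy (\ref{eq:nested}), and $S_i$ depends only on the reduced state of the first $i$ sites. Since $\sigma_n$ has rank at most one, so does $K_n$. The output has fidelity at least $\|\tilde\psi_n\|^2$, because $K_n\cdots K_1$ is a contraction supported on $S_n$. (If the filtered state vanishes, the sweep continues arbitrarily and this bound is trivial.)

Let $\delta=\delta_\chi(\psi)$ and fix an MPS that attains it. Let $Q_i$ project onto the support of its reduced state on sites $i+1,\ldots,n$. Then $\rank Q_i\le\chi$ and $Q_{i-1}\le I\otimes Q_i$. Put
\[
b_i=\|(I-Q_i)\tilde\psi_i\|^2,\qquad b_0=\delta .
\]
Let $\Delta_i\geq0$ be the amount by which $K_i$ decreases the reduced state on sites $i+1,\ldots,n$, and let $\ell_i=\Tr\Delta_i$. The infidelity of the output is at most $\sum_i\ell_i$, and
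\begin{equation}\label{eq:potential}
b_{i-1}\ge\|(I-Q_i)\tilde\psi_{i-1}\|^2=b_i+\ell_i-\Tr(Q_i\Delta_i).
\end{equation}
The nonzero eigenvalues of $\Delta_i$ are among the numbers $\min(\lambda_j,t_i)$, with $\ell_i\ge(D+1)t_i$. Hence $\Tr(Q_i\Delta_i)\le\chi t_i\le\chi\ell_i/(D+1)$. Summing (\ref{eq:potential}) gives (\ref{eq:cc}).

In an experiment, $K_i$ and $t_i$ are computed from an estimate $\hat\sigma_i\geq 0$ with $\|\hat\sigma_i-\sigma_i\|\le\zeta$. Put $F=(I-K_i^\dagger K_i)^{1/2}$. The nonzero eigenvalues of $\Delta_i$ are those of $F\sigma_iF$, which is within $\zeta$ of $F\hat\sigma_iF=\min(\hat\sigma_i,t_i)$ in operator norm. So $\|\Delta_i\|\le t_i+\zeta$ and $\ell_i\ge(D+1)(t_i-\zeta)$, which give
\[
\Tr(Q_i\Delta_i)\le\frac{\chi\ell_i}{D+1}+2\chi\zeta .
\]
At the last site we project onto the top eigenvector of $\hat\sigma_n$, losing at most $2\zeta$. The infidelity is then at most
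\begin{equation}
\frac{D+1}{D+1-\chi}\,(\delta+2n\chi\zeta).
\end{equation}
Each $K_i$ is implemented by a unitary with one ancilla, followed by postselection. Each $\sigma_i$ is estimated by standard tomography in dimension $2D$. The protocol therefore takes time $\poly(n,D,1/\zeta)$. Its factor is at most $D/(D-\chi)$, which matches Theorems~\ref{thm:np} and~\ref{thm:rand}.

\paragraph{Deterministic sweeps and paging}
For sweeps that use no randomness, the small-error factor can be found exactly, including the case $D=\chi$.

\begin{theorem}\label{thm:det}
Let $1\le\chi\le D$.

(a) There is a deterministic sweep of width $D$ whose infidelity is at most $D\delta/(D-\chi+1-2\chi\delta)$ on every pure state with $\delta=\delta_\chi\le1/(4\chi)$.

(b) For every deterministic sweep of width $D$, every $\eta\in(0,1)$ and every sufficiently small $\delta>0$, there is a state of $O(D^3\eta^{-2})$ qubits with $\delta_\chi\le\delta$ on which the infidelity is at least $(1-\eta)D\delta/(D-\chi+1)$.
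\end{theorem}

\emph{Proof.} For (a), use (\ref{eq:shrink}) but leave the top eigenvector unshrunk, with coefficient $1$. Let $\ket y$ be its Schmidt partner on sites $i+1,\ldots,n$. Now
\[
\Delta_i\le t_i(I-\ket y\bra y),\qquad \ell_i\ge Dt_i .
\]
Put $c=(D-\chi+1-2\chi\delta)/D$, so that $1/(2\chi)\le c\le1$. We show by induction that $b_i+c\sum_{j\le i}\ell_j\le\delta$.

If this holds at $i-1$, then
\[
\chi\lambda_1\ge\|Q_i\tilde\psi_{i-1}\|^2\ge1-\sum_{j<i}\ell_j-b_{i-1}\ge1-\frac\delta c\ge\frac12 .
\]
Also $\lambda_1\bra y(I-Q_i)\ket y\le b_{i-1}\le\delta$. Together these give $\bra yQ_i\ket y\ge1-2\chi\delta$, and so
\[
\Tr(Q_i\Delta_i)\le t_i(\chi-1+2\chi\delta)\le(1-c)\ell_i .
\]
Equation (\ref{eq:potential}) completes the induction, and the infidelity is at most $\delta/c$.

For (b), put $\gamma=\eta/4$ and $N=\lceil4D/\eta\rceil$, and define $p$ by
\[
\delta=(D-\chi+1)(N+D)p/D .
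\]
Create tracks $1,\ldots,D$ by splits of probability $p$ from track $0$. Then repeat the following $N$ times:
\begin{enumerate}
\item Test $E=\{0,\ldots,D\}$. Here $s=1$, so the test consists only of reads.
\item Pick a track $j\ge1$ whose weight has fallen to at most $\gamma$ times its value before the test. If there is none, pick $j=1$.
\item Merge $j$ into $0$, and create it anew by a split of probability $p$.
\end{enumerate}
Finally merge all tracks. The length $n=O(NTD)$ is fixed in advance. Step 2 is well defined because the sweep is deterministic, so the weights depend only on the moves already made.

There are $N+D$ splits. Let $G$ be the event that the trajectory uses only track $0$ and the $\chi-1$ other tracks that are created most often. At most a fraction $(D-\chi+1)/D$ of the splits lead to the remaining tracks. So (\ref{eq:good}) gives $\delta_\chi\le\delta$.

Let $\iota$ be the infidelity of the sweep. Every track $j\geq1$ has weight at most $p$. If step 2 ever finds no track, Lemma~\ref{lem:test} shows that track $0$ has weight at most $\gamma$. Then $\iota\ge1-\gamma-Dp$, which suffices for small $\delta$.

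Otherwise, note that track $0$ always has weight at least $1-\iota-Dp$. Each split thus delivers at least $p(1-\iota-Dp)$ to the track it creates. When that track is picked in step 2, at most $\gamma p$ remains. The difference has been lost through the inequality in (\ref{eq:flow}), and these $N$ losses are disjoint parts of $\iota$. Hence
\[
\iota\ge Np\,(1-\iota-Dp-\gamma).
\]
Since $N\ge(1-\eta/4)(N+D)$, we get $\iota\ge(1-\eta)(N+D)p$ for small $p$. This is the claim. \qed

The limiting factor $D/(D-\chi+1)$ is the competitive ratio found by Sleator and Tarjan for paging, with an online cache of size $D$ and an offline cache of size $\chi$ \cite{ST85}. The proof of (b) adapts their adversary, with the bond space in the role of the cache.

The analogy ends there. In paging, randomization lowers the ratio to the order of its logarithm \cite{FKL91,You91}. Theorem~\ref{thm:rand} shows that in the range (\ref{eq:range}), randomization does not even change the leading constant for sweeps.

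\paragraph{Conclusion}
For a fixed rational overhead $D/\chi>1$, the best factor that efficient tomography can guarantee on pure states is $D/(D-\chi)$, unless $\mathrm{NP}\subseteq\mathrm{BQP}$. A single pass along the chain attains it, so neither repeated passes nor collective measurements can improve the worst case. Among single passes, the same factor is asymptotically optimal without any assumption. We have not settled the case $D=\chi$. There the small-error factor of deterministic sweeps is exactly $\chi$, while that of randomized sweeps lies between $\Omega(\chi^{1/3})$ and $\chi$. For general efficient protocols at $D=\chi$, we have shown only that it cannot be a constant, unless $\mathrm{NP}\subseteq\mathrm{BQP}$.

\end{document}
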